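\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FQ}{\mathbb{F}_Q}
\newcommand{\dm}{\delta_{\max}}

\begin{document}

\title{A Sharp Heterogeneity Threshold for Federated Learning with Memoryless Top-$k$ Uploads under Random Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we ask how much data heterogeneity federated learning can tolerate when each device uploads only the largest kernels of its current gradient. The analysis of AnycostFL gives linear convergence if $\varepsilon(1-g)<1$, where $\varepsilon$ bounds the squared ratio of local to global gradient norms and $g$ is a learning gain. For smooth, strongly convex local losses, we find the best possible gain $g^*$ in closed form. It equals the uploaded fraction $\delta$ when all budgets are equal. With unequal budgets, the formula is exact if the share of devices with the largest budget is at least their uploaded fraction. Suppose that, after each broadcast, one of $I$ devices is active on average. If $\varepsilon(1-g^*)<1$, plain averaging halves the optimality gap in a number of rounds independent of $I$. If $\varepsilon(1-g^*)>1$, we construct high-dimensional losses, with condition number independent of $I$, on which every server algorithm needs $\Omega(I)$ rounds. Listening to a single device attains this order. Under full participation with unquantized uploads, the same construction stops every deterministic server that treats devices and kernels symmetrically from ever lowering the loss. Finally, for $\delta<1/2$ and enough devices, the element-wise aggregation of AnycostFL, applied to unquantized uploads, can diverge with $\varepsilon$ arbitrarily close to one.
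\end{abstract}

\section{Introduction}
Federated learning (FL) over edge devices is often limited by the uplink, and a common remedy is to send only the largest parts of each update. This compression is biased. Error feedback corrects the bias, but it requires devices to keep state, which is impractical when they participate rarely \cite{kairouz}. AnycostFL, proposed by Li \emph{et al.} \cite{anycost}, keeps no such state. Each device sparsifies its update according to its own budget, and the server compensates through its aggregation rule.

The guarantee in \cite[Theorem 2]{anycost} has contraction factor
\begin{equation}\label{eq:Z}
Z=1-\tfrac{\nu}{\lambda}\big(1-\varepsilon(1-g)\big).
\end{equation}
Here $\lambda/\nu$ is the condition number, and $\|\nabla F_i\|^2\le\varepsilon\|\nabla F\|^2$ relates the local losses $F_i$ to the global loss $F$. The learning gain $g$ is the mean of $\alpha_i^4\beta_i$, where $\alpha_i$ is a shrinking factor and $\beta_i$ a compression rate. We observe that \eqref{eq:Z} says nothing unless $\varepsilon(1-g)<1$. With the rates $\beta_i\le1/15$ used in \cite{anycost}, this requires $\varepsilon<15/14$. One might hope that better weights, momentum or a nonlinear aggregator would remove such a narrow condition.

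In this paper, we show that the condition can be relaxed to an explicit threshold, and that no server can go further without a large loss of speed. The reason is that heterogeneous devices can fill their uploads with \emph{decoys}. These are large kernels whose values carry no information about the minimizer. A server can switch off the decoys of a chosen device by broadcasting a suitable model. We use an error-correcting code to ensure that one model does this for only a bounded number of devices. The main difficulty is to keep every local loss strongly convex and to satisfy the ratio bound, with its sharp constant, at every point of the space.

Throughout, the local losses are smooth and strongly convex, and each upload comes from one exact gradient. Our contributions are as follows.
\begin{itemize}
\item We define a critical gain $g^*$. Plain averaging converges linearly when $\varepsilon(1-g^*)<1$, provided that the largest budget is not too rare (Theorem~\ref{thm:up}).
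\item Let $\varepsilon(1-g^*)>1$, and let each device be active with probability $q\ge1/I$ after the broadcast. For a suitable constant condition number and large dimension, every server needs $\Omega(1/q)$ rounds to halve the gap. With $q=1$ and unquantized uploads, deterministic symmetric servers never make progress (Theorem~\ref{thm:low}).
\item Following one device takes $O(1/q)$ rounds (Proposition~\ref{prop:one}). Above the threshold, the whole population is therefore worth only a constant number of devices in the worst case.
\item We give nearly identical quadratic losses on which the all-in-one aggregation of \cite{anycost}, without quantization, diverges (Theorem~\ref{thm:aio}).
\end{itemize}

Section II discusses earlier work, and Section III describes the protocol. Section IV proves the threshold. Section V applies it to AnycostFL, and Section VI lists what remains open.

\section{Related Work}
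\textit{Sparsification Without Memory}. Beznosikov \emph{et al.} \cite{bez} prove linear convergence of Top-$k$ descent on one device, and give quadratics on which averaging Top-$k$ gradients diverges. Ortega \emph{et al.} \cite[Theorem 1]{cafe} prove convergence of averaging when the relative squared compression error times a gradient dissimilarity constant is below one; see also \cite{ajall}. For equal budgets, this is our condition $\varepsilon(1-\delta)<1$, so its sufficiency is not new. The divergence example concerns one update rule and does not identify a threshold. To our knowledge, no converse for arbitrary servers was known. Error feedback \cite{mem,ef21} and unbiased corrections \cite{induced} avoid the condition by changing what the devices send.

\textit{Lower Bounds}. He \emph{et al.} \cite{he} bound the rates of zero-respecting methods that may compress arbitrary vectors. Vasin and Gasnikov \cite{vasin} show that relative gradient errors slow down acceleration, and Novoselov \emph{et al.} \cite{novo} study uncompressed FL with a common minimizer. Boudou \emph{et al.} \cite{boudou} show that non-affine aggregation destroys the monotonicity of convex gradients. These works do not locate a critical level of heterogeneity. Our proof uses two standard tools: comparison with a run that is independent of the hidden parameter, as in \cite{graph}, and a Johnson-type counting bound \cite{johnson} for the first-order Reed--Muller code.

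\section{Training with Sparsified Uploads}
\subsection{Outline of the Protocol}
There are $I$ devices with equal data weights, so $F=\frac1I\sum_iF_i$. The minimizer of $F$ is $w^*$, and $F^*=F(w^*)$. A model $w\in\R^{Kb}$ consists of $K$ kernels of $b\ge1$ entries each. We take $w_0=0$, except in Section~V-B. Round $t$ has three steps.

\subsubsection{Broadcast} The server sends one model $w_t$ to all devices.

\subsubsection{Upload} After the broadcast, each device is active independently with probability $q$. An active device $i$ sends its identity and $u_{t,i}=\T_{k_i}(\nabla F_i(w_t))$, where $\T_k$ is defined below. The case $q=1$ is the setting of \cite{anycost}. The case $q<1$ models devices that skip a round because of their channel or battery.

\subsubsection{Aggregation} The server computes $w_{t+1}$.

\subsection{Kernel-Wise Sparsification}
As in \cite[Eq.~(2)]{anycost}, $\T_k$ keeps every kernel whose norm is at least the $k$-th largest kernel norm, and sets the others to zero. For $b=1$, this is Top-$k$ with ties kept.

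The budget of device $i$ is $\delta_i=k_i/K\in(0,1)$. The \emph{profile} is the list of distinct budgets together with the share of devices holding each. All these numbers are rational. We write $\dm$ for the largest budget, $p$ for its share, and $m=1-\dm$.

An upload $u$ may be replaced by an independent quantization $\tilde u$ with $\E\tilde u=u$ and $\E\|\tilde u-u\|^2\le\omega\|u\|^2$. Only Theorem~\ref{thm:up} uses this option. Elsewhere the uploads are exact. A general server could quantize them itself, so its lower bound also covers quantized uploads.

\subsection{Aggregation at the Server}
A \emph{server} is any measurable, possibly randomized, rule that maps all past uploads to the next model. Its memory and computation are unlimited.

A server is \emph{symmetric} if it is deterministic and has two properties. First, relabeling devices of equal budget, in the same way in all rounds, does not change its output. Second, permuting the kernels of all uploads permutes its output in the same way. Examples are averaging with budget-dependent weights, coordinate-wise medians, and either of these followed by momentum or Adam.

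Another example is the all-in-one aggregation (AIO) of \cite[Eq.~(5)]{anycost}, with the weights of \cite[Theorem 1]{anycost}. AIO averages each entry over only those devices that sent it, and returns zero if none did.

\section{Theoretical Analysis}
We first define the critical gain and prove convergence below the threshold. We then build the hard instance and prove the converse.

\subsection{Assumptions and Key Lemma}
\begin{asmp}\label{as:cvx}
Each $F_i$ is twice continuously differentiable, with $\nu\mathbf I\preceq\nabla^2F_i\preceq\lambda\mathbf I$ and $\nu>0$.
\end{asmp}
\begin{asmp}\label{as:ratio}
$\|\nabla F_i(w)\|^2\le\varepsilon\|\nabla F(w)\|^2$ for all $i$ and $w$.
\end{asmp}
These are Assumptions 1--4 of \cite{anycost}, with the Lipschitz condition applied to the gradient, as it is in the proofs there. The second is the growth condition of Schmidt and Le Roux \cite{slr}. Assumption 5 of \cite{anycost} concerns shrinking and is automatic for full-width models.

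\begin{defn}[Critical gain]
Let
\begin{equation}\label{eq:gain}
h_i=\sqrt{\frac{m}{m+\delta_i}},\quad \Gamma=\frac1I\sum_{i=1}^Ih_i,\quad g^*=1-\Gamma^2 .
\end{equation}
We also put $\Gamma_+=\Gamma+\dm\max\{\dm-p,0\}/(2\sqrt m)$.
\end{defn}
Thus $\Gamma_+=\Gamma$ whenever $p\ge\dm$. If all budgets equal $\delta$, this condition holds and $g^*=\delta$.

\begin{lem}\label{lem:res}
If $\|v_i\|\le1$ for all $i$, then
\[
\Big\|\frac1I\sum_i\big(v_i-\T_{k_i}(v_i)\big)\Big\|\le\Gamma_+ .
\]
\end{lem}
\begin{proof}See Appendix A.\end{proof}

\subsection{Convergence Below the Threshold}
\begin{thm}[Plain averaging]\label{thm:up}
Let Assumptions \ref{as:cvx} and \ref{as:ratio} hold, and suppose that $\gamma=1-\varepsilon\Gamma_+^2>0$. Put $V=\varepsilon(1+\omega-q)/(qI)$ and $\eta=\gamma/(\lambda(\gamma+2V))$. Then the update $w_{t+1}=w_t-\frac{\eta}{qI}\sum_{i\text{ active}}\tilde u_{t,i}$ satisfies
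\[
\E F(w_T)-F^*\le\Big(1-\frac\nu\lambda\cdot\frac{\gamma^2}{\gamma+4V}\Big)^T\big(F(w_0)-F^*\big).
\]
\end{thm}
\begin{proof}
Condition on $w_t$, and evaluate $F$ and its gradient there. The aggregate $\frac1{qI}\sum_{i\text{ active}}\tilde u_{t,i}$ has mean $u=\frac1I\sum_i\T_{k_i}(\nabla F_i)$. By independence and Assumption~\ref{as:ratio}, its variance is at most $V\|\nabla F\|^2$. Lemma~\ref{lem:res} gives $\|u-\nabla F\|^2\le(1-\gamma)\|\nabla F\|^2$. Using smoothness and $\lambda\eta\le1$, we obtain
\begin{align*}
\E F(w_{t+1})&\le F-\eta\langle\nabla F,u\rangle+\tfrac{\lambda\eta^2}{2}\big(\|u\|^2+V\|\nabla F\|^2\big)\\
&\le F-\tfrac\eta2(\gamma-\lambda\eta V)\|\nabla F\|^2 .
\end{align*}
Now apply $\|\nabla F\|^2\ge2\nu(F-F^*)$ and
\[
\lambda\eta(\gamma-\lambda\eta V)=\frac{\gamma^2(\gamma+V)}{(\gamma+2V)^2}\ge\frac{\gamma^2}{\gamma+4V},
\]
and iterate.
\end{proof}
For $p\ge\dm$, $q=1$ and $\omega=0$, this is the factor \eqref{eq:Z} with $g^*$ in place of $g$. For every $q\ge1/I$ we have $V\le\varepsilon(1+\omega)$, so the rate is bounded independently of $I$ and $K$.

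\subsection{The Hard Instance}
Fix a profile, a kernel size $b$, and $\varepsilon>1/\Gamma^2$. We choose the parameters in the order $M,Q,R,\zeta,I,d$.

Let $M$ be a large integer such that every $\delta_iM$ is an integer, and put $\tau=1/M$. Let $Q>2M^2$ be prime. We identify the field $\FQ$ with $\Lambda=\{-\frac{Q-1}2,\dots,\frac{Q-1}2\}$.

Take $K=MQ^d$, and split the kernels into $M$ \emph{sheets}, each indexed by $\FQ^d$. The first $\dm M+1$ sheets hold the \emph{decoy kernels} $y_j$. The other sheets hold the $n=(m-\tau)K$ \emph{signal kernels} $x_j$. We write $w=(x,y)$.

\subsubsection{Signal losses}
Let $e$ be the first basis vector of $\R^b$. The next lemma gives a kernel loss whose gradient can depend on a hidden label $\theta$ only while its norm is at most $1+\tau$.

\begin{lem}\label{lem:sig}
There are $R>0$ and smooth functions $\phi_\theta:\R^b\to\R$, $\theta\in\Lambda$, with Hessians between two positive multiples of $\mathbf I$, such that:
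\begin{itemize}
\item[(i)] $\phi_\theta(z)=\phi_0(z)$ if $\|z\|>2R$; moreover, $|\phi_\theta-\phi_0|\le Q$ and $\phi_{-\theta}(-z)=\phi_\theta(z)$ everywhere;
\item[(ii)] $\|\nabla\phi_\theta(z)\|\le1+\tau$ if $\|z\|\le2R$;
\item[(iii)] $\|\nabla\phi_\theta(z)\|\ge1-\tau$ if $\|z-\theta e\|\ge1/4$;
\item[(iv)] $\phi_\theta(0)-\min\phi_\theta\ge1/2$ if $\theta\ne0$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix B.\end{proof}

For a hidden vector $\boldsymbol\theta\in\Lambda^n$, let $G(x)=\sum_j\phi_{\theta_j}(x_j)$. By (i), the average $\bar\phi=\frac1Q\sum_\theta\phi_\theta$ is even. It is also convex, so it is minimized at zero.

\subsubsection{Device labels}
Let $I_0$ be $Q$ times a common denominator of the shares in the profile. Let $I$ be a multiple of $I_0$, and take $d$ with $Q^d>I$. Choose $I/Q$ distinct nonzero vectors $\sigma\in\FQ^d$, and assign budgets to them in the proportions of the profile.

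The devices are the pairs $i=(\sigma,\sigma_0)$ with $\sigma_0\in\FQ$, and each has the budget of its $\sigma$. On a decoy kernel $j$ at position $z\in\FQ^d$ of its sheet, device $i$ has the label
\[
\xi_{ij}=\sigma^\top z+\sigma_0\in\Lambda .
\]
A device takes each label on exactly a $1/Q$ fraction of every decoy sheet. Two distinct devices agree on at most a $1/Q$ fraction of it.

Let $S_i$ consist of the first $\delta_iM+1$ sheets, so that $|S_i|=k_i+\tau K$. Put $H_i=(1+2\tau)h_i$.

\subsubsection{Decoy losses}
Let $\ell(t)=\tau t/Q$. For each of the finitely many values $H$ of $H_i$ and each $\xi\in\Lambda$, choose a $C^1$ function $f_{H,\xi}$ with positive derivative such that
\[
f_{H,\xi}(\xi\pm\tfrac12)=\pm H,\qquad f_{H,\xi}=\ell\ \text{ where }|\ell|\ge H+\tau .
\]
This is possible because $|\xi\pm\frac12|\le Q/2<Q(H+\tau)/\tau$. We can also arrange that $f_{H,-\xi}(-t)=-f_{H,\xi}(t)$.

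Set $f_{ij}=f_{H_i,\xi_{ij}}$ for $j\in S_i$, and $f_{ij}=\ell$ for the other decoy kernels. Write $y_j=(y_j^1,y_j')$, where $y_j^1$ is the first entry. For a small $\zeta>0$, define
\[
D_i(y)=\sum_j\Big(\zeta\int_0^{y_j^1/\zeta}f_{ij}(t)\,dt+\frac{\|y_j'\|^2}{2\zeta}\Big),
\]
and let $\bar D=\frac1I\sum_iD_i$. As $\sigma_0$ varies, $\xi_{ij}$ runs through $\Lambda$. Hence $\bar f_j=\frac1I\sum_if_{ij}$ is odd, and $\bar D$ is minimized at zero.

\subsubsection{Fading out the decoys}
Assumption~\ref{as:ratio} forces the decoys to vanish near the minimizer. Fix a smooth $\psi:\R^b\to[0,1]$ that equals $1$ for $\|z\|\le\frac14$ and $0$ for $\|z\|\ge\frac12$. Fix a smooth $A:\R\to[0,1]$ that equals $1$ on $(-\infty,\tau]$ and $0$ on $[2\tau,\infty)$. Put
\[
N(x)=\frac1n\sum_j\psi(x_j-\theta_je),\qquad a(x)=A(N(x)).
\]
Roughly, $N$ is the fraction of hidden labels that $x$ has guessed. The local losses are
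\begin{equation}\label{eq:inst}
F_i(x,y)=h_iG(x)+\bar D(y)+a(x)\big(D_i(y)-\bar D(y)\big).
\end{equation}
Their average is $F=\Gamma G+\bar D$.

\begin{lem}\label{lem:valid}
For large $M$ and then small $\zeta$, the losses \eqref{eq:inst} satisfy Assumptions \ref{as:cvx} and \ref{as:ratio}. The parameters $M,Q,\zeta,\nu,\lambda$ depend only on the profile, $b$ and $\varepsilon$.
\end{lem}
\begin{proof}See Appendix C.\end{proof}

We next describe what the server sees. Call device $i$ \emph{exposed} at $y$ if the set
\[
B_i=\{j:|y_j^1/\zeta-\xi_{ij}|<\tfrac12\}
\]
contains more than $\tau K$ decoy kernels. Let $\pi_i(w)$ be the vector whose decoy part is $\nabla D_i(y)$, and whose $j$-th signal kernel is $h_i\nabla\phi_0(x_j)$ if $\|x_j\|>2R$ and zero otherwise. Neither notion depends on $\boldsymbol\theta$.

\begin{lem}\label{lem:hide}
At any $y$, fewer than $2M$ devices are exposed. If $N(x)\le\tau$ and device $i$ is not exposed at $y$, then $\T_{k_i}(\nabla F_i(w))=\T_{k_i}(\pi_i(w))$.
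\end{lem}
\begin{proof}
Two distinct devices have the same label on every kernel of $B_i\cap B_{i'}$, so $|B_i\cap B_{i'}|\le K/Q$. If $2M$ devices were exposed, the union of their sets would have size greater than $2M\tau K-\binom{2M}{2}K/Q\ge K$. This is impossible.

If $N(x)\le\tau$, then $a=1$ and $\nabla a=0$, so $\nabla F_i=(h_i\nabla G,\nabla D_i)$. Since $f_{ij}$ is increasing, every kernel of $S_i\setminus B_i$ has norm at least $H_i$ in both $\nabla F_i$ and $\pi_i$. There are at least $k_i$ such kernels. By Lemma~\ref{lem:sig}(i) and (ii), the two vectors differ only on kernels where both have norm at most $(1+\tau)h_i<H_i$. The operator $\T_{k_i}$ discards all of those.
\end{proof}

\subsection{Lower Bound Above the Threshold}
\begin{thm}[Converse]\label{thm:low}
Fix a profile, a kernel size $b$, and $\varepsilon$ with $\varepsilon(1-g^*)>1$. There are $\nu,\lambda,c>0$ and an integer $I_0$, depending only on these data, such that the following holds for every multiple $I$ of $I_0$ and infinitely many $K$. All losses below satisfy Assumptions \ref{as:cvx} and \ref{as:ratio}, and $F(w_0)>F^*$.

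(a) For every $q\in[1/I,1]$ and every server, there are losses such that, with probability at least $1/2$,
\[
F(w_t)-F^*\ge\tfrac12\big(F(w_0)-F^*\big)\quad\text{for all }t\le c/q .
\]

(b) For $q=1$ and exact uploads, there are losses on which every symmetric server has $F(w_t)\ge F(w_0)$ for all $t$.
\end{thm}
\begin{proof}
We use the losses \eqref{eq:inst}.

(a) Draw $\boldsymbol\theta$ uniformly from $\Lambda^n$. Call $x$ \emph{uninformed} if $N(x)\le\tau$ and $G(x)\ge G(0)-n/8$. We first bound the probability that a fixed $x$ is not uninformed. We use Hoeffding's inequality \cite{hoeff}: a sum of $n$ independent variables, each confined to an interval of length $L$, deviates from its mean by $r$ in a given direction with probability at most $e^{-2r^2/(nL^2)}$.

For each $j$, at most one label $\theta$ has $\psi(x_j-\theta e)>0$. Hence $\E N(x)\le1/Q\le\tau/2$, and $N(x)>\tau$ has probability at most $e^{-\tau^2n/2}$. Each variable $\phi_{\theta_j}(x_j)-\phi_{\theta_j}(0)$ has mean $\bar\phi(x_j)-\bar\phi(0)\ge0$. By Lemma~\ref{lem:sig}(i), it lies in an interval of length $4Q$. Altogether,
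\begin{equation}\label{eq:hoeff}
\Pr[x\text{ is not uninformed}]\le2e^{-n/(512Q^2)} .
\end{equation}

Consider a \emph{reference run}. It uses the same server, random choices and active sets as the true run, but the uploads are $\T_{k_i}(\pi_i(w_t))$. This run is independent of $\boldsymbol\theta$. Let $c=1/(8M)$ and $T=\lfloor c/q\rfloor\le I$. We exclude two events.
\begin{itemize}
\item An exposed device is active in some round $t<T$ of the reference run. Activity is drawn after the broadcast, so Lemma~\ref{lem:hide} bounds the probability by $2MqT\le1/4$.
\item Some $x_t$ with $t\le T$ in the reference run is not uninformed. By \eqref{eq:hoeff}, the probability is at most $2(I+1)e^{-n/(512Q^2)}$, which is at most $1/4$ for all large $d$.
\end{itemize}
Outside these events, Lemma~\ref{lem:hide} and induction on $t$ show that the two runs have the same models $w_0,\dots,w_T$.

Since $x_0=0$ is then uninformed, at most $\tau n\le n/2$ of the $\theta_j$ are zero. Lemma~\ref{lem:sig}(iv) gives $F(0)-F^*\ge\Gamma n/4$. Since each $x_t$ is uninformed and $\bar D$ is minimized at zero, we also have $F(w_t)\ge F(0)-\Gamma n/8$. These two bounds give the stated inequality. It holds with probability at least $1/2$ on average over $\boldsymbol\theta$, and hence for some fixed $\boldsymbol\theta$.

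(b) Choose $\boldsymbol\theta$ so that each label occurs $n/Q$ times. Then $F(0)>F^*$ by Lemma~\ref{lem:sig}(iv). Call a model \emph{regular} if all its signal kernels are equal and its decoy kernels are equal within each sheet. We show by induction that every $w_t$ is regular. This is true for $w_0=0$.

At a regular model, $N(x)\le1/Q\le\tau$ and $|B_i|\le K/Q\le\tau K$ for all $i$. So if $w_0,\dots,w_t$ are regular, all uploads so far have the form $\T_{k_i}(\pi_i(w_s))$ with $s\le t$. Because ties are kept, $\T_k$ commutes with permutations of kernels. Permuting the signal kernels therefore leaves every upload unchanged. Translating all decoy sheets by $z_0\in\FQ^d$ turns the uploads of device $(\sigma,\sigma_0)$ into those of device $(\sigma,\sigma_0+\sigma^\top z_0)$, which has the same budget. By symmetry of the server, $w_{t+1}$ is fixed by both operations, and so it is regular.

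Finally, at a regular model, $G(x)=n\bar\phi(x_1)\ge n\bar\phi(0)=G(0)$ and $\bar D(y)\ge\bar D(0)$. Thus $F(w_t)\ge F(0)$.
\end{proof}

In part (a), the server may know everything except $\boldsymbol\theta$, including every device's labels. The next observation shows that part (a) has the right order in $q$, and that part (b) needs some restriction on the server. It applies the single-device analysis of \cite{bez}.

\begin{prop}\label{prop:one}
Let Assumptions \ref{as:cvx} and \ref{as:ratio} hold with any $\varepsilon$, and let $\delta_1=\dm$. Set $w_{t+1}=w_t-u_{t,1}/\lambda$ when device $1$ is active, and $w_{t+1}=w_t$ otherwise. Then
\[
\E F(w_T)-F^*\le\frac{\lambda^2}{\nu^2}\Big(1-\frac{q\dm\nu}{\lambda}\Big)^T\big(F(w_0)-F^*\big).
\]
\end{prop}
\begin{proof}
Assumption~\ref{as:ratio} at $w^*$ shows that $w^*$ minimizes $F_1$. An active round lowers $F_1$ by at least
\[
\frac{\|u_{t,1}\|^2}{2\lambda}\ge\frac{\dm\|\nabla F_1(w_t)\|^2}{2\lambda}\ge\frac{\dm\nu}{\lambda}\big(F_1(w_t)-F_1(w^*)\big).
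\]
The optimality gaps of $F$ and $F_1$ both lie between $\frac\nu2\|w-w^*\|^2$ and $\frac\lambda2\|w-w^*\|^2$. Converting between them at times $0$ and $T$ gives the claim.
\end{proof}

To summarize, let $p\ge\dm$ and $q=1/I$, and count the rounds needed to halve the gap with probability above $1/2$. If $\varepsilon(1-g^*)<1$, the count is bounded independently of $I$ for every fixed condition number. If $\varepsilon(1-g^*)>1$, its worst case over dimensions and losses is $\Theta(I)$, along multiples of $I_0$, for every sufficiently large fixed condition number. Both upper bounds follow from Markov's inequality.

\section{Consequences for AnycostFL}
\subsection{How Far the Learning Gain Can Be Improved}
Appendix A of \cite{anycost} models both shrinking and sparsification as removing the smallest entries of the update. It splits the compression rate so that a fraction $\sqrt\beta$ of the remaining entries survives. In that model, a device has the budget $\delta=\alpha\sqrt\beta$. For identical budgets, the gain $\alpha^4\beta$ can therefore be raised to $\alpha\sqrt\beta$, and Theorem~\ref{thm:low} shows that it can be raised no further. Table~\ref{tab} compares the two thresholds. We make no claim about shrinking that selects channels by their weights.

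\begin{table}[t]
\caption{Supremum of the tolerated $\varepsilon$, for $\alpha_i=1$ and $\beta_i=\delta_i^2$.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Budgets $\delta_i$ & $1/(1-g)$ in \cite{anycost} & $1/(1-g^*)$\\
\midrule
All $1/16$ & 1.004 & 1.067\\
Half $1/16$, half $1/4$ & 1.034 & 1.199\\
All $1/4$ & 1.067 & 1.333\\
\bottomrule
\end{tabular}
\end{table}

When $p\ge\dm$, equal aggregation weights already reach the threshold, so no budget-dependent weights can extend it. Unbiased quantization changes the rate in Theorem~\ref{thm:up} but not the threshold. Our losses also satisfy the mean-square dissimilarity bound of \cite{cafe} with constant $\varepsilon$. Hence the constant in the condition of \cite[Theorem 1]{cafe} is optimal for Top-$k$.

\subsection{Divergence of All-in-One Aggregation}
The convergence proof in \cite{anycost} analyzes a zero-padded weighted sum (Definition 2 there), while the algorithm uses AIO. The two rules behave very differently. With equal budgets, the weights of \cite[Theorem 1]{anycost} are equal, and AIO takes the plain mean over the senders of each entry.

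\begin{thm}[Divergence of AIO]\label{thm:aio}
Let $b=q=1$, let uploads be exact, and let all budgets equal $\delta<1/2$. Let $0<s\le1/4$ and $I=K$, where $k=\delta K$ is an integer and
\[
s\sqrt K\ge\max\{3/\delta,\ 4/(1-2\delta)\}.
\]
Write $\bar w=\frac1K\sum_lw^{[l]}$, and let
\[
F_i(w)=\tfrac12\|w\|^2-s\sqrt K\,w^{[i]}\bar w .
\]
These losses satisfy Assumptions \ref{as:cvx} and \ref{as:ratio} with $\nu=1-2s$, $\lambda=1+2s$, $\varepsilon=(\lambda/\nu)^2$ and $w^*=0$. For all but finitely many step sizes $\eta\in(0,1]$ and almost every $w_0$ with positive entries, AIO gives $\bar w_t\ge(1+\eta)^t\bar w_0$.
\end{thm}
\begin{proof}
The Hessian of $F_i$ is $\mathbf I-s(e_iv^\top+ve_i^\top)$, where $e_i$ is the $i$-th basis vector and $v=\mathbf 1/\sqrt K$. This gives the stated constants.

Each round multiplies $w$ by one of finitely many matrices $\mathbf I-\eta P$, where $P$ is determined by the masks. For all but finitely many $\eta$, all these matrices are invertible. The starting points that ever lead to equal entries of $w_t$, or to entries of equal magnitude in some $\nabla F_i(w_t)$, then lie in countably many hyperplanes. We exclude these points.

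Suppose that $w\ge0$ entrywise and $\bar w>0$. We have
\[
\partial_lF_i(w)=w^{[l]}-\frac{s\,w^{[i]}}{\sqrt K}-s\sqrt K\,\bar w\,\mathbf 1\{l=i\}.
\]
Every aggregated entry is thus at most $w^{[l]}$, so the next iterate is nonnegative.

Let $U$ index the $k+1$ largest and the $k+1$ smallest entries of $w$. For $l\ne i$, the entry $\partial_lF_i$ is $w^{[l]}$ minus a constant that does not depend on $l$. Hence device $i$ can send an entry $l\ne i$ only if $l\in U$.

Now let $i\notin U$, so that $w^{[i]}\le\bar w/\delta$. For $l\ne i$ we have $|\partial_lF_i|\le\max\{w^{[l]},w^{[i]}\}$, and fewer than $k$ of these values exceed $\bar w/\delta$. In contrast, $\partial_iF_i\le-2\bar w/\delta$. So device $i$ sends entry $i$ and is its only sender. That aggregated entry is at most $w^{[i]}-s\sqrt K\bar w$.

The mean of the aggregated entries is therefore at most
\[
\bar w-(1-2\delta-2/K)\,s\sqrt K\,\bar w\le-\bar w ,
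\]
where we used $2/K\le(1-2\delta)/2$. Subtracting $\eta$ times the aggregate multiplies $\bar w$ by at least $1+\eta$.
\end{proof}

We may take $s$ of order $1/\sqrt I$, so $\varepsilon$ and the condition number can both be $1+O(1/\sqrt I)$. Increasing $\lambda$ slightly makes the step $\eta=1/\lambda$ used in \cite{anycost} avoid the exceptional values. For large $I$, the factor \eqref{eq:Z} is then below one and plain averaging converges, yet AIO diverges. Thus the guarantee \eqref{eq:Z} does not hold for AIO with unquantized entries under the stated assumptions alone.

\section{Conclusion}
For memoryless kernel-wise Top-$k$ uploads with $p\ge\dm$, we showed that $\varepsilon(1-g^*)=1$ is the boundary of efficient aggregation. Below it, plain averaging converges at a rate independent of the population. Above it, no server facing random participation beats listening to one device by more than a constant factor in the worst case. Avoiding this limit requires a change of protocol, such as error feedback, random masks, or control over who participates.

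Three questions remain. We did not treat the boundary itself. For $p<\dm$, our bounds only place the threshold between $\Gamma_+^{-2}$ and $\Gamma^{-2}$. Finally, the condition number in Theorem~\ref{thm:low} is large and grows as $\varepsilon$ approaches the threshold, so the threshold for a prescribed condition number is open.

\appendices
\section{Proof of Lemma \ref{lem:res}}
Fix a unit vector $z$ with sorted kernel norms $z_1\ge\dots\ge z_K$. Let $s=\sum_{j>mK}z_j^2$, so that $s\le\dm$.

Let $r_1\ge\dots\ge r_K$ be the sorted kernel norms of the residual $v_i-\T_{k_i}(v_i)$. At least $k_i$ kernels were kept, each of norm at least $r_1$. Hence $\sum_jr_j^2+k_ir_1^2\le1$. Since $k_ir_1^2\ge(\delta_i/m)\sum_{j\le mK}r_j^2$, we obtain
\[
h_i^{-2}\sum_{j\le mK}r_j^2+\sum_{j>mK}r_j^2\le1 .
\]
Put $\iota_i=0$ if $\delta_i=\dm$, and $\iota_i=1$ otherwise. In the first case, $r_j=0$ for all $j>mK$. The rearrangement and Cauchy--Schwarz inequalities give
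\begin{align*}
\langle z,v_i-\T_{k_i}(v_i)\rangle&\le\sum_jz_jr_j\le\sqrt{h_i^2(1-s)+\iota_is}\\
&\le h_i+\frac s2\Big(\frac{\iota_i}{h_i}-h_i\Big)\le h_i+\frac{s(\iota_i-m)}{2\sqrt m}.
\end{align*}
The last two steps use concavity of the square root and $h_i\ge\sqrt m$. The mean of $\iota_i-m$ is $\dm-p$. Averaging over $i$ and maximizing over $z$ proves the lemma.\hfill$\square$

\section{Proof of Lemma \ref{lem:sig}}
Let $\rho(z)=\sqrt{\|z\|^2+(\tau/8)^2}$. Then $\|\nabla\rho\|<1$ and $0\preceq\nabla^2\rho\preceq\mathbf I/\rho$. Moreover, $\|\nabla\rho(z)\|\ge1-\tau/2$ for $\|z\|\ge1/4$.

Put $\Delta_\theta(z)=\rho(z-\theta e)-\rho(z)$, so that $|\Delta_\theta|\le Q/2$. For $\|z\|\ge R\ge Q$, the bound on $\nabla^2\rho$ gives $\|\nabla\Delta_\theta(z)\|\le Q/R$.

Fix a smooth radial $\chi:\R^b\to[0,1]$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. With $\mu=R^{-3/2}$, define
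\[
\phi_\theta(z)=\rho(z)+\chi(z/R)\Delta_\theta(z)+\tfrac\mu2\|z\|^2 .
\]
Property (i) is immediate. Below, implicit constants depend only on $\chi$.

The Hessian equals
\[
(1-\chi)\nabla^2\rho(z)+\chi\nabla^2\rho(z-\theta e)+\mu\mathbf I+O(Q/R^2),
\]
because derivatives of $\chi(z/R)$ occur only for $R\le\|z\|\le2R$. For large $R$, it lies between $\frac\mu2\mathbf I$ and $(8/\tau+2\mu)\mathbf I$.

The gradient is
\[
\begin{cases}
\nabla\rho(z-\theta e)+O(R^{-1/2}),&\|z\|\le R,\\
\nabla\rho(z)+O(Q/R+R^{-1/2}),&R\le\|z\|\le2R,\\
\nabla\rho(z)+\mu z,&\|z\|\ge2R.
\end{cases}
\]
In the last case, the two terms point in the same direction. For large $R$, the error terms are at most $\tau/2$, which proves (ii) and (iii).

For $\theta\ne0$ and large $R$, we have $\phi_\theta(0)\ge1$ and $\phi_\theta(\theta e)=\tau/8+\mu\theta^2/2\le1/2$. This proves (iv).\hfill$\square$

\section{Proof of Lemma \ref{lem:valid}}
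Let $C$ denote a large constant that is independent of $\zeta,I,d$ and $\boldsymbol\theta$. Put $E_i=D_i-\bar D$.

\textit{Assumption \ref{as:cvx}}. The functions $f_{ij}$ come from a fixed finite family, and all equal $\ell$ outside a fixed interval. Hence $f_{ij}-\bar f_j$ is uniformly bounded and vanishes outside that interval. It follows that
\[
|E_i|\le C\zeta K,\qquad\|\nabla E_i\|\le C\sqrt K .
\]
The Hessians of $D_i$ and $\bar D$ lie between $\mathbf I/(C\zeta)$ and $C\mathbf I/\zeta$. The Hessian of $h_iG$ lies between $\mathbf I/C$ and $C\mathbf I$. Since $N$ averages $n$ functions of separate kernels,
\[
\|\nabla a\|\le C/\sqrt K,\qquad\|\nabla^2a\|\le C/K .
\]
The blocks of $\nabla^2F_i$ therefore satisfy
\begin{align*}
\nabla^2_{xx}F_i&=h_i\nabla^2G+E_i\nabla^2a\succeq(1/C-C^2\zeta)\mathbf I,\\
\nabla^2_{yy}F_i&=a\nabla^2D_i+(1-a)\nabla^2\bar D\succeq\mathbf I/(C\zeta),\\
\|\nabla^2_{xy}F_i\|&=\|\nabla a\|\,\|\nabla E_i\|\le C^2 .
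\end{align*}
For a direction $(v,v')$, the cross term has absolute value at most $\|v\|^2/(4C)+4C^5\|v'\|^2$. Fix $\zeta$ so small that $\nabla^2F_i\succeq\mathbf I/(2C)$ and $C^2\zeta\le\tau$. All three blocks are bounded in terms of $C$ and $\zeta$, which gives $\lambda$.

\textit{Assumption \ref{as:ratio}}. We have $\nabla F=(\Gamma\nabla G,\nabla\bar D)$ and $\Gamma\le1$, so
\begin{equation}\label{eq:W}
W:=\big(\|\nabla G\|^2+\|\nabla\bar D\|^2\big)^{1/2}\le\|\nabla F\|/\Gamma .
\end{equation}
If $N(x)\ge2\tau$, then $a=0$ and $\nabla a=0$. In this case $\nabla F_i=(h_i\nabla G,\nabla\bar D)$, whose norm is at most $W$.

Suppose now that $N(x)<2\tau$. From here on, the constants in $O(\tau)$ depend only on the profile. Fewer than $2\tau n$ signal kernels satisfy $\|x_j-\theta_je\|\le1/4$. Lemma~\ref{lem:sig}(iii) gives
\begin{equation}\label{eq:flat}
\|\nabla G\|^2\ge(1-2\tau)(1-\tau)^2n\ge(1-O(\tau))\,mK .
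\end{equation}

Let $H_{ij}=H_i$ for $j\in S_i$, and $H_{ij}=0$ otherwise. We claim that, for all $t$,
\begin{equation}\label{eq:dec}
|f_{ij}(t)|\le\max\{H_{ij},|\bar f_j(t)|\}+\tau .
\end{equation}
If $|\ell(t)|\le H_{ij}+\tau$, monotonicity gives $|f_{ij}(t)|\le H_{ij}+\tau$. Otherwise $f_{ij}(t)=\ell(t)$ and $|t|>Q$. Say $t>Q$; the other sign is symmetric. For any device $i'$, either $f_{i'j}(t)=\ell(t)$, or
\[
f_{i'j}(t)\ge H_{i'j}>\ell(t)-\tau .
\]
Averaging over $i'$ gives $\bar f_j(t)\ge\ell(t)-\tau$, which proves \eqref{eq:dec}.

The derivative of $F_i$ in $y_j^1$ is $af_{ij}+(1-a)\bar f_j$, evaluated at $y_j^1/\zeta$. It therefore obeys the bound in \eqref{eq:dec} as well. The derivatives in $y_j'$ equal those of $\bar D$. Also, $\nabla_xF_i=h_i\nabla G+E_i\nabla a$, where $\|E_i\nabla a\|\le C^2\zeta\sqrt K\le\tau\sqrt K$. The triangle inequality yields
\[
\|\nabla F_i\|\le\big(h_i^2\|\nabla G\|^2+H_i^2|S_i|+\|\nabla\bar D\|^2\big)^{1/2}+2\tau\sqrt K .
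\]
By \eqref{eq:flat},
\[
H_i^2|S_i|\le(1+O(\tau))\,h_i^2\,\frac{\delta_i}{m}\,\|\nabla G\|^2,
\]
and $2\tau\sqrt K\le O(\tau)W$. Since $h_i^2(1+\delta_i/m)=1$, we conclude that $\|\nabla F_i\|\le(1+O(\tau))W$.

In both cases, \eqref{eq:W} gives $\|\nabla F_i\|\le(1+O(\tau))\|\nabla F\|/\Gamma$. Because $\varepsilon>1/\Gamma^2$, Assumption~\ref{as:ratio} holds once $M=1/\tau$ is large enough in terms of the profile and $\varepsilon$.\hfill$\square$

\end{document}
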